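# Almost sure nonexistence of dual-weighted reduced basis posteriors for independent snapshots and Matérn priors of noninteger smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Stein variational reduced basis method of Chen and Ghattas adds a dual-weighted residual to the reduced negative log-likelihood. Their analysis bounds the Kullback–Leibler (KL) error of the resulting posterior. We show that for a standard class of Gaussian priors this posterior does not exist. We consider diffusion in two or more dimensions, under a mild nondegeneracy condition on the source and the sensors, with a Matérn prior of noninteger smoothness for the log-coefficient. If the snapshots are selected from independent prior or posterior samples, then almost surely the normalization constant is infinite for every basis size from an explicit threshold on. For the exponential covariance in the plane, four snapshots suffice, whatever the number of sensors. When the log-coefficient is restricted to $[-R,R]$, the KL error for a fixed basis has exact order $e^{2R}$. Adding a multiple of the squared output correction restores existence. For sufficiently large bases we find the smallest such multiple, which needs no extra reduced solves and gives a KL bound of fourth order in the reduced basis errors. We also prove nonexistence for a layered medium with three or more Gaussian parameters.

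## 1. Introduction

Bayesian inversion for partial differential equations (PDE) requires many evaluations of the potential, that is, the negative log-likelihood. The potential is therefore often replaced by a cheap approximation. This approximation must be accurate where the posterior has its mass. Its negative exponential must also be integrable with respect to the prior, since otherwise there is no distribution to sample. Integrability is automatic if an approximate state is inserted into a least-squares misfit, but not if a correction is added to the misfit afterwards.

Approximation theory for posteriors usually assumes a lower bound on the potential [13], or works with least-squares surrogates, for which KL estimates are given in [12, 16]. Such surrogates can be inaccurate for informative data [11], but they define probability measures. Reduced models adapted to the data are studied in [7, 10], and corrections of the state inside the misfit in [3]. The dual-weighted residual [1] was used to correct the reduced potential itself by Chen and Schwab [5], for bounded parameters. The same correction is used in optimization over compact parameter sets [9]. The difficulties of Galerkin reduced models at unbounded contrast are analyzed in [6].

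Chen and Ghattas [4] combine the corrected potential $\eta_y^\Delta$ with Stein variational gradient descent (SVGD), for uniform and for Gaussian priors. With $e_r^\Delta=\eta_y-\eta_y^\Delta$, their Theorem 5.6 states that

$$
D_{\rm KL}(\mu_y|\mu_y^\Delta)\le \mathbb E_{\mu_y}|e_r^\Delta|+\mathbb E_{\mu_y}|\exp(e_r^\Delta)-1|. \tag{1.1}
$$

Their Remark 5.7 removes the exponential term under a tail condition. We know of no earlier result that decides whether this condition holds, or whether $\mu_y^\Delta$ exists, for a log-Gaussian coefficient.

In this work we answer both questions negatively for diffusion in dimension $m\ge2$, under the nondegeneracy Assumption 4.1 and for a Matérn prior of smoothness $\nu\notin\mathbb N$. Put

$$
k=\lfloor\nu\rfloor,\qquad N=\binom{m+k+1}{m}-1 .
$$

Almost surely, every choice of at least $N+2$ snapshots from a sequence of independent prior or posterior samples gives an infinite normalization constant (Theorem 4.7). Yet $e_r^\Delta$ tends to zero in every $L^p$ of the prior, $p<\infty$, as the samples are added. Thus (1.1) cannot be improved to an estimate by moments of the error. Damping the correction does not help. For $s$ sensors and at least $N+s+1$ snapshots, we determine exactly which members of a two-parameter family of corrections define a posterior.

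The proof rests on the roughness of the snapshots. Their gradients contain small copies of any prescribed local pattern. A coefficient concentrated on such a copy steers the reduced state and its correction independently. We make the two point against each other, and then lower the coefficient by a constant factor.

Sections 2 and 3 introduce the inverse problem and the reduced potentials. Section 4 contains the lower bounds, Section 5 the estimates for the repaired potential, and Section 6 the layered example. Section 7 concludes, and two technical proofs are given in Appendix A.

## 2. Bayesian inversion

### 2.1. The diffusion model

Let $D\subset\mathbb R^m$ be a bounded Lipschitz domain. Let $V$ be the space of $H^1$ functions vanishing on a fixed boundary part of positive measure, with norm $\|\nabla v\|_{L^2}$. For $\theta\in L^\infty(D)$ put

$$
A(w,v;\theta)=\int_D e^{\theta}\,\nabla w\cdot\nabla v\,dx,\qquad \|v\|_\theta^2=A(v,v;\theta).
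$$

Let $F\in V'$ be the source, $\mathcal O=(o_1,\dots,o_s)\in(V')^s$ the sensors, and $y\in\mathbb R^s$ the data. The noise is Gaussian with covariance $\Gamma$. We absorb $\Gamma^{-1/2}$ into $\mathcal O$ and $y$. The state $u(\theta)\in V$ and the adjoint $\psi(\theta)\in V$ solve

$$
A(u,v;\theta)=F(v),\qquad A(v,\psi;\theta)=(y-\mathcal Ou)\cdot\mathcal Ov\qquad\forall v\in V. \tag{2.1}
$$

The potential is $\eta_y=\frac12|y-\mathcal Ou|^2$. For a prior $\mu_0$, the posterior is $\mu_y=Z^{-1}e^{-\eta_y}\mu_0$, where $0<Z\le1$.

### 2.2. The prior

Except in Corollary 4.9 and Section 6, $\mu_0$ is the law on $\bar D$ of a centered stationary Gaussian field with spectral density comparable to $(1+|\xi|^2)^{-\nu-m/2}$. Here $\nu>0$ is not an integer. The case $\nu=\frac12$ includes the exponential covariance.

Fix $0<\varsigma<\nu-k$, and let $X$ be the closure of $C^\infty(\bar D)$ in $C^{k,\varsigma}(\bar D)$. We use the following standard facts [2, 15]. The measure $\mu_0$ has full support in $X$, its Cameron–Martin space is $\mathcal H=H^{\nu+m/2}(D)$, and $e^{\|\theta\|_\infty}$ has finite moments of all orders. Moreover,

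$$
\mathbb E|\nabla^k\theta(x)-\nabla^k\theta(x')|^2\le C|x-x'|^{2(\nu-k)}. \tag{2.2}
$$

The Cameron–Martin formula and the Cauchy–Schwarz inequality give

$$
\mu_0(S+b)\le e^{\|b\|_{\mathcal H}^2/2}\,\mu_0(S)^{1/2} \tag{2.3}
$$

for Borel sets $S$ and $b\in\mathcal H$. The same inequality holds for $\mathbb P=\mu_0^{\otimes n}$ on $X^n$, whose points we write as $\boldsymbol\theta=(\theta_1,\dots,\theta_n)$.

**Lemma 2.1.** *(a) A real analytic function on $X^n$ that is not identically zero is nonzero $\mathbb P$-almost surely.*

*(b) Let $\boldsymbol b_h$ be bounded in $\mathcal H^n$ and tend to zero in $X^n$ as $h\to0$. Then $\mathbb P(\boldsymbol\theta\in E,\ \boldsymbol\theta+\boldsymbol b_h\notin E)\to0$ for every Borel set $E$.*

*Proof.* (a) Call the function $\Phi$. Expand $\boldsymbol\theta$ in an orthonormal basis of $\mathcal H^n$. The tail $\boldsymbol\theta^{>j}$ tends to zero almost surely. Choose a finite combination $\boldsymbol\theta^*$ of basis vectors with $\Phi(\boldsymbol\theta^*)\ne0$. With probability tending to one, $\Phi(\boldsymbol\theta^*+\boldsymbol\theta^{>j})\neq0$. Given such a tail, $\Phi$ is a nonzero analytic function of the first $j$ coordinates, so it vanishes with conditional probability zero.

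(b) Choose $E_1\subset E\subset E_2$ with $E_1$ compact, $E_2$ open and $\mathbb P(E_2\setminus E_1)<\tau$. For small $h$ we have $E_1+\boldsymbol b_h\subset E_2$. By (2.3), the probability in question is then at most $\tau+C\tau^{1/2}$. ∎

## 3. Model reduction

### 3.1. Goal-oriented approximations

Given snapshot parameters $\boldsymbol\theta$, put $u_i=u(\theta_i)$ and $\psi_i=\psi(\theta_i)$. As in [4, Algorithm 4.1], let

$$
V_r=\operatorname{span}\{u_1,\dots,u_n\},\qquad W_r=\operatorname{span}\{\psi_1,\dots,\psi_n\}.
$$

For each $\theta$, define $u_r\in V_r$ and $\psi_r,\hat\psi_r\in W_r$ by

$$
\begin{aligned}
A(u_r,v;\theta)&=F(v)&&\forall v\in V_r,\\
A(w,\psi_r;\theta)&=(y-\mathcal Ou_r)\cdot\mathcal Ow&&\forall w\in W_r,\\
A(u_r+\hat\psi_r,w;\theta)&=F(w)&&\forall w\in W_r .
\end{aligned} \tag{3.1}
$$

These are equations (4.18), (4.22) and (4.38) of [4]. Write $g=\mathcal Ou_r$ and $\delta=\mathcal O\hat\psi_r$. The dual-weighted residual is

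$$
\Delta=A(u_r,\psi_r;\theta)-F(\psi_r)=-A(\hat\psi_r,\psi_r;\theta)=-(y-g)\cdot\delta .
$$

For $\rho,\lambda\in\mathbb R$ we consider the potential

$$
\eta_y^{\rho,\lambda}=\tfrac12|y-g|^2+\rho\Delta+\tfrac\lambda2|\delta|^2
=\tfrac12|y-g-\rho\delta|^2+\tfrac12(\lambda-\rho^2)|\delta|^2 \tag{3.2}
$$

and its normalization constant $Z_{\rho,\lambda}=\int\exp(-\eta_y^{\rho,\lambda})\,d\mu_0$. The uncorrected potential is $\eta_y^{0,0}$. The potential $\eta_y^\Delta$ of [4] is $\eta_y^{1,0}$, and we write $Z_\Delta=Z_{1,0}$. If $\lambda\ge\rho^2$, then $Z_{\rho,\lambda}\le1$.

In the energy inner product, $u_r$ is an orthogonal projection of $u$, and $\hat\psi_r$ is an orthogonal projection of $u-u_r$. Hence

$$
|\mathcal Ou|+|g|+|\delta|\le Ce^{\|\theta\|_\infty}, \tag{3.3}
$$

with $C$ independent of the reduced spaces.

### 3.2. A criterion for nonexistence

Define

$$
q(g,\delta)=|g|^2+2\rho\,g\cdot\delta+\lambda|\delta|^2,
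$$

and abbreviate $q(\theta)=q(g(\theta),\delta(\theta))$. Let $\mu_{y,R}$ and $\mu_{y,R}^{\rho,\lambda}$ be the exact and reduced posteriors for the prior conditioned on $\|\theta\|_\infty\le R$. Both exist by (3.3).

**Lemma 3.1.** *Suppose that $q(\theta^*)<0$ for some $\theta^*\in C(\bar D)$. Then $Z_{\rho,\lambda}=\infty$, and there are $c,C>0$ such that for all large $R$*

$$
ce^{2R}\le D_{\rm KL}(\mu_{y,R}|\mu_{y,R}^{\rho,\lambda})\le Ce^{2R}. \tag{3.4}
$$

*Proof.* Subtracting a constant $t$ from $\theta$ multiplies $u_r$ and $\hat\psi_r$ by $e^t$. Therefore

$$
\eta_y^{\rho,\lambda}(\theta-t)=\tfrac12|y|^2-e^t\,y\cdot(g+\rho\delta)(\theta)+\tfrac12e^{2t}q(\theta).
$$

Let $U$ be a small sup-norm ball about $\theta^*$. It has positive prior mass, and $\eta_y^{\rho,\lambda}\le-ce^{2t}$ on $U-t$ for large $t$. Constants belong to $\mathcal H$, so (2.3) gives $\mu_0(U-t)\ge\mu_0(U)^2e^{-Ct^2}$.

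Take $t=R-\sup_U\|\theta\|_\infty$. Using (3.3) for the upper bound, we obtain

$$
ce^{2R}\le\log\int_{\|\theta\|_\infty\le R}\exp(-\eta_y^{\rho,\lambda})\,d\mu_0\le Ce^{2R}
$$

for large $R$. In particular $Z_{\rho,\lambda}=\infty$. The KL divergence differs from this logarithm by

$$
\mathbb E_{\mu_{y,R}}[\eta_y^{\rho,\lambda}-\eta_y]-\log\int_{\|\theta\|_\infty\le R}e^{-\eta_y}d\mu_0,
$$

which stays bounded by (3.3). ∎

## 4. Lower bounds

### 4.1. Assumptions and local estimates

**Assumption 4.1.** The dimension satisfies $m\ge2$, and the following hold.

- **A1.** The functionals $F,o_1,\dots,o_s$ are linearly independent. They are given by smooth functions in a neighborhood of a closed ball $B\subset D$ with center $x_0$.
- **A2.** For some constant $\theta^0$, the solutions $u^0=u(\theta^0)$ and $\psi^0=\psi(\theta^0)$ have linearly independent gradients at $x_0$, and $\nabla u^0\ne0$ almost everywhere.

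**Remark 4.2.** Take the model of [4, Section 6]: the unit square, unit source, Dirichlet conditions at the top and bottom, and Neumann conditions on the sides. Let the sensors be averages over disjoint closed discs in $D$, so that they belong to $V'$. Then Assumption 4.1 holds for all data and all noise covariances.

Indeed, $u^0=e^{-\theta^0}x_2(1-x_2)/2$, and we can choose $\theta^0$ with $y\neq\mathcal Ou^0$. The adjoint $\psi^0$ is harmonic on the connected complement of the discs. If $\partial_1\psi^0$ vanished there identically, $\psi^0$ would be affine there. Its flux around each disc would then vanish, forcing $y=\mathcal Ou^0$. So there is a point $x_0$ off the discs and off the line $x_2=\frac12$ with $\partial_1\psi^0(x_0)\ne0$.

Assumption 4.1 is in force for the rest of this section. By interior Schauder estimates [8, Chapter 5], $u$ and $\psi$ are bounded in $C^{k+1,\varsigma}(B)$, locally uniformly in $\theta\in X$. These estimates also hold for complex $\theta$ with small imaginary part, where $u$ and $\psi$ are holomorphic with values in the complexification of $V$. Define the jet

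$$
Jv=\big(\partial^\kappa v(x_0)\big)_{1\le|\kappa|\le k+1}\in\mathbb R^N .
$$

Then $Ju$ and $J\psi$ are locally uniform limits of their mollified versions, and so are real analytic on $X$.

Let $K=(-\frac12,\frac12)^m$. The next lemma is a localized form of the classical small-amplitude expansion; compare [14].

**Lemma 4.3.** *Let $\ell\in V'$, and let $z(\theta)$ solve $A(z,\cdot\,;\theta)=\ell$. Fix $\theta\in C(\bar D)$ and an $L^2$-Lebesgue point $x\in D$ of $\nabla z(\theta)$, with value $p$. For $\beta\in C_c^\infty(K)$ put $b_h=-(\operatorname{tr}\nabla^2\beta)((\cdot-x)/h)$. Let $\dot z$ be either the derivative of $z$ in the direction $b_h$, or the quotient $(z(\theta+\epsilon b_h)-z(\theta))/\epsilon$ with $\epsilon=\epsilon(h)\to0$. Then*

$$
\big\|\nabla\dot z-(\nabla^2\beta)((\cdot-x)/h)\,p\big\|_{L^2(D)}=o(h^{m/2})\qquad(h\to0). \tag{4.1}
$$

*For $\theta\in X$ and $x=x_0$, the same holds with $\psi$ in place of $z$.*

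*Proof.* Let $\zeta=h\,(p\cdot\nabla\beta)((\cdot-x)/h)$. The field $\nabla\zeta+b_hp$ is divergence free and compactly supported in $D$. Hence $A(\dot z-\zeta,v;\theta+\epsilon b_h)=-\int G\cdot\nabla v$ for all $v\in V$, where

$$
G=e^\theta\,\frac{e^{\epsilon b_h}-1}{\epsilon}\,\nabla z+e^{\theta+\epsilon b_h}\nabla\zeta-e^{\theta(x)}(b_hp+\nabla\zeta).
$$

The derivative corresponds to $\epsilon=0$. The field $G$ is supported in $x+hK$, and its $L^2$ norm is $o(h^{m/2})$. Coercivity gives (4.1).

Next write $\psi=\sum_l(y_l-o_l(u))z_l$, where $A(z_l,\cdot\,;\theta)=o_l$. Estimate (4.1) applies to each $z_l$ at $x_0$. The variation of the coefficients is negligible, because

$$
o_l(\dot u)=-\int e^\theta\,\frac{e^{\epsilon b_h}-1}{\epsilon}\,\nabla u(\theta)\cdot\nabla z_l(\theta+\epsilon b_h)\,dx=O(h^m).\qquad∎
$$

Let $\mathcal P$ be the $N$-dimensional space of gradients of polynomials of degree at most $k+1$.

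**Lemma 4.4.** *Let $\theta\sim\mu_0$, and let $z$ be $u(\theta)$ or $\psi(\theta)$. Then*

$$
h^{-\nu}\operatorname{dist}_{L^2(K)}\big((\nabla z)(x_0+h\,\cdot),\mathcal P\big) \tag{4.2}
$$

*is bounded in probability as $h\to0$.*

The proof is given in Appendix A.1. From now on we fix $n,\rho,\lambda$ satisfying one of the conditions

$$
\text{(i) }\ \rho\neq0,\ \lambda=0,\ n\ge N+2;\qquad\quad\text{(ii) }\ \lambda<\rho^2,\ n\ge N+s+1. \tag{4.3}
$$

For $\alpha,\gamma\in\mathbb R^n$ write $u_\alpha=\sum\alpha_iu_i$ and $\psi_\gamma=\sum\gamma_i\psi_i$. Put

$$
p_i=\nabla u_i(x_0),\quad p_i'=\nabla\psi_i(x_0),\quad V_0=\{\alpha:Ju_\alpha=0\},\quad W_0=\{\gamma:J\psi_\gamma=0\}.
$$

**Lemma 4.5.** *Under (4.3), the following hold for $\mathbb P$-almost every $\boldsymbol\theta$.*

- **G1.** *Any $N$ of the vectors $Ju_i$ form a basis of $\mathbb R^N$, and so do any $N$ of the vectors $J\psi_i$.*
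- **G2.** *Each of the pairs $(p_i,p_i')$, $(p_i,p_j)$ and $(p_i',p_j')$, $i\ne j$, is linearly independent.*
- **G3.** *There are $\alpha^*\in V_0$ and $\gamma^*\in W_0$, with no zero entries, such that $F(u_{\alpha^*})>0$, $F(\psi_{\gamma^*})>0$ and $q(\mathcal Ou_{\alpha^*},\mathcal O\psi_{\gamma^*})<0$.*

The proof is given in Appendix A.2.

### 4.2. Construction of a local pattern

Let $Q(\alpha,\gamma)$ be a quadratic form on $\mathbb R^{2n}$ whose two diagonal blocks are positive definite. Consider the successive minimizations

$$
\bar\alpha=\operatorname*{arg\,min}_{\alpha\in V_0}\ \tfrac12Q(\alpha,0)-F(u_\alpha),\qquad
\bar\gamma=\operatorname*{arg\,min}_{\gamma\in W_0}\ \tfrac12Q(\bar\alpha,\gamma)-F(\psi_\gamma). \tag{4.4}
$$

With $Q=\|u_\alpha+\psi_\gamma\|_\theta^2$ and without the constraints, these would be the problems for $u_r$ and $\hat\psi_r$.

We call such a form *admissible* for $\boldsymbol\theta$ if $q(\mathcal Ou_{\bar\alpha},\mathcal O\psi_{\bar\gamma})<0$. Under G1 the constraints have full rank, so admissibility is an open condition on $(\boldsymbol\theta,Q)$.

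A *pattern* consists of functions $\beta_1,\dots,\beta_n\in C_c^\infty(K)$ and a nonzero weight $0\le\omega\in C_c(K)$. It defines the form

$$
Q(\alpha,\gamma)=\min_{\pi\in\mathcal P}\int_K\omega\,\Big|\sum_i\nabla^2\beta_i\,(\alpha_ip_i+\gamma_ip_i')-\pi\Big|^2d\xi . \tag{4.5}
$$

**Lemma 4.6.** *If G1–G3 hold, then (4.5) is admissible for some pattern.*

*Proof.* Let $\mathcal C$ be the cone of finite sums of the forms

$$
\Big|\sum_iH_i(\alpha_ip_i+\gamma_ip_i')\Big|^2,\qquad H_1,\dots,H_n\ \text{symmetric } m\times m \text{ matrices}. \tag{4.6}
$$

We first find an admissible form in $\mathcal C$. By G2, for every $r_i\perp p_i$ there is a symmetric $H_i$ with $H_ip_i=0$ and $H_ip_i'=r_i$. So $\mathcal C$ contains $|\sum\gamma_ir_i|^2$ whenever $r_i\perp p_i$ for all $i$. In particular it contains $|\gamma|^2$.

Let $M(\gamma)$ be the sum of these forms over a basis of the space

$$
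\Big\{(r_1,\dots,r_n):\ r_i\perp p_i,\ \ \sum_i\gamma_i^*r_i=0\Big\}.
$$

Then $M(\gamma^*)=0$. We claim that $M(\gamma)=0$ implies $\gamma\in\mathbb R\gamma^*$.

- If $m\ge3$, take a common normal $r\ne0$ of $p_i$ and $p_j$. Set $r_i=r/\gamma_i^*$ and $r_j=-r/\gamma_j^*$, with all other entries zero. This gives $\gamma_i/\gamma_i^*=\gamma_j/\gamma_j^*$.
- If $m=2$, the normals of $p_i,p_j,p_l$ are pairwise independent for distinct $i,j,l$. They can be scaled to nonzero vectors with $\gamma_i^*r_i+\gamma_j^*r_j+\gamma_l^*r_l=0$. Up to a factor this is their only linear relation, so $(\gamma_i,\gamma_j,\gamma_l)$ is proportional to $(\gamma_i^*,\gamma_j^*,\gamma_l^*)$.

This proves the claim. Now consider the form

$$
\frac{F(\psi_{\gamma^*})}{|\gamma^*|^2}\,\big(|\gamma|^2+tM(\gamma)\big)\in\mathcal C .
$$

As $t\to\infty$, the corresponding minimizer over $W_0$ tends to the minimizer over $\mathbb R\gamma^*$, which is $\gamma^*$. Exchanging $p_i$ and $p_i'$ gives a form in $\alpha$ alone whose minimizer over $V_0$ tends to $\alpha^*$. By G3, the sum of the two forms is admissible for large $t$.

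It remains to approximate this element of $\mathcal C$ by forms (4.5). For each summand (4.6) choose two closed balls in $K$, all of them disjoint. Let $\beta_i$ equal $\frac12\xi^TH_i\xi$ on the first ball and $-\frac12\xi^TH_i\xi$ on the second. Let $\omega$ have mass $\frac12$ in each ball and vanish elsewhere. Then the integral in (4.5) with $\pi=0$ is the given form, and $\int\omega\nabla^2\beta_i=0$.

Tile $K$ with $L^m$ copies of this pattern, scaling space by $L^{-1}$ and the values of $\beta_i$ by $L^{-2}$. The integral with $\pi=0$ is unchanged. As $L\to\infty$, the weights converge weakly to a positive constant, and the products $\omega\nabla^2\beta_i$ converge weakly to zero. Hence the minimizing $\pi$ tends to zero, and (4.5) tends to the given form. ∎

### 4.3. Nonexistence of the corrected posterior

**Theorem 4.7.** *Let Assumption 4.1 and (4.3) hold, and let $\mu_0$ be the prior of Section 2.2. Suppose that the joint law of the $n$ snapshot parameters is absolutely continuous with respect to $\mu_0^{\otimes n}$. Then almost surely $Z_{\rho,\lambda}=\infty$, and (3.4) holds with constants depending on the snapshots. In particular, $Z_\Delta=\infty$ almost surely for every $n\ge N+2$.*

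*Proof.* Let $\mathcal U\subset X^n$ consist of the tuples for which the $u_i$ are linearly independent, the $\psi_i$ are linearly independent, and $q(\theta^*)<0$ for some $\theta^*\in C(\bar D)$. This set is open. By Lemma 3.1 it suffices to show that its complement $E$ is $\mathbb P$-null. Suppose that $\mathbb P(E)>0$.

*Step 1: fixing the pattern.* By Lemmas 4.5 and 4.6, almost every tuple has a neighborhood on which G1 holds and a single pattern gives an admissible form. Since $X^n$ is separable, countably many such neighborhoods cover almost every tuple. So there are a pattern and a compact set $E'\subset E$ of positive measure on which G1 holds and the form $Q$ in (4.5) is admissible. By compactness there is $\tau_0>0$ such that, at each point of $E'$, all forms at distance at most $\tau_0$ from $Q$ are admissible.

*Step 2: inserting the pattern.* Let $S_h$ be the maximum of (4.2) over the $2n$ snapshots. Let $\tau_1>0$ be a small number, to be fixed in Step 3 in terms of $E'$, $\tau_0$ and the pattern only. By Lemma 4.4 there is $T>0$ with $\mathbb P(S_h>\tau_1T)<\mathbb P(E')/3$ for all small $h$. Put

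$$
\epsilon=Th^\nu,\qquad \boldsymbol b_h=\Big(-\epsilon\,(\operatorname{tr}\nabla^2\beta_i)((\cdot-x_0)/h)\Big)_{i=1}^n .
$$

By scaling, $\boldsymbol b_h$ is bounded in $\mathcal H^n$, and its norm in $X^n$ is $O(h^{\nu-k-\varsigma})$. By Lemma 2.1(b), the event

$$
\boldsymbol\theta\in E',\qquad\boldsymbol\theta+\boldsymbol b_h\in E,\qquad S_h(\boldsymbol\theta)\le\tau_1T \tag{4.7}
$$

has probability at least $\mathbb P(E')/2$ for small $h$. By the reverse Fatou lemma, some $\boldsymbol\theta$ satisfies (4.7) along a sequence $h\to0$. We fix this tuple and this sequence.

*Step 3: rescaling.* Let $u_i^h,\psi_i^h$ be the snapshots at $\boldsymbol\theta+\boldsymbol b_h$. They converge to $u_i,\psi_i$ in $V$, their jets converge, and they are bounded in $C^{k+1,\varsigma}(B)$. On $K$ define

$$
Y_h(\alpha,\gamma)=\epsilon^{-1}(\nabla u_\alpha^h+\nabla\psi_\gamma^h)(x_0+h\,\cdot).
$$

Let $\Pi$ be the orthogonal projection onto $\mathcal P$ in $L^2(\omega)$, and put $Q_h=\|(I-\Pi)Y_h\|_{L^2(\omega)}^2$.

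By Lemma 4.3 and (4.7), $Y_h$ is the sum of $\sum_i\nabla^2\beta_i(\alpha_ip_i+\gamma_ip_i')$, an element of $\mathcal P$, and a remainder of $L^2(K)$ norm at most $(\tau_1+o(1))(|\alpha|_1+|\gamma|_1)$. The vectors $p_i,p_i'$ are bounded on $E'$. We can therefore fix $\tau_1$ so that $Q_h$ is within $\tau_0$ of $Q$ for small $h$. Along a subsequence, $Q_h$ converges to an admissible form $\bar Q$.

Use the basis $\nabla\xi^\kappa/\kappa!$, $1\le|\kappa|\le k+1$, of $\mathcal P$, and let $\mathsf G$ be its Gram matrix in $L^2(\omega)$. Apply Taylor's formula to the gradients, with remainder $O(h^{k+\varsigma})$. It shows that $\Pi Y_h$ has coordinate vector

$$
\Lambda_h(J_h\alpha+J_h'\gamma),\qquad\Lambda_h=\epsilon^{-1}\operatorname{diag}(h^{|\kappa|-1}).
$$

Here $J_h$ and $J_h'$ converge to the surjective maps $\alpha\mapsto Ju_\alpha$ and $\gamma\mapsto J\psi_\gamma$. Moreover $\|\Lambda_h^{-1}\|=Th^{\nu-k}\to0$. We have

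$$
B_h(\alpha,\gamma):=\|Y_h\|_{L^2(\omega)}^2=\big|\mathsf G^{1/2}\Lambda_h(J_h\alpha+J_h'\gamma)\big|^2+Q_h(\alpha,\gamma). \tag{4.8}
$$

*Step 4: passing to the limit.* Let $\alpha_h,\gamma_h$ solve (4.4) with the form $B_h$, with the shifted snapshots, and without constraints. The diagonal blocks of $Q_h$ are uniformly positive definite, so $\alpha_h$ is bounded.

Put $\pi_h=\Lambda_hJ_h\alpha_h$. The optimality condition reads

$$
J_h^T\Lambda_h\mathsf G\pi_h+\tfrac12\nabla_\alpha Q_h(\alpha_h,0)=(F(u_i^h))_{i=1}^n .
$$

The maps $J_h^T$ are uniformly injective, so $\Lambda_h\mathsf G\pi_h$ is bounded. Hence $\pi_h\to0$ and $J_h\alpha_h\to0$. Every limit point of $\alpha_h$ therefore satisfies the Lagrange conditions of the first problem in (4.4) for $\bar Q$. Thus $\alpha_h$ converges to its solution $\bar\alpha$.

Comparison with $\gamma=0$ now shows that $\gamma_h$ is bounded. The same argument gives $J_h\alpha_h+J_h'\gamma_h\to0$, and then $\gamma_h\to\bar\gamma$. Since $\bar Q$ is admissible, we can fix $h$ in our sequence with

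$$
q(\mathcal Ou^h_{\alpha_h},\mathcal O\psi^h_{\gamma_h})<0 .
$$

Finally, $B_h=\int_Da\,|\nabla(u_\alpha^h+\psi_\gamma^h)|^2$ for the continuous coefficient $a=\epsilon^{-2}h^{-m}\omega((\cdot-x_0)/h)\ge0$. Both diagonal blocks of $B_h$ are positive definite. So each family of shifted snapshots is linearly independent, and the strict inequality survives when $a$ is replaced by $a+\tau$ with small $\tau>0$. The choice $\theta^*=\log(a+\tau)$ shows that $\boldsymbol\theta+\boldsymbol b_h\in\mathcal U$. This contradicts (4.7). ∎

**Remark 4.8.** A sequence of independent samples from $\mu_0$ or $\mu_y$ has countably many finite subsets. So almost surely the theorem holds for all subsets of the required size at once, and the selection rule is irrelevant. This covers the greedy selection from prior samples in the initial step of [4, Algorithm 4.1], as well as training on exact independent posterior samples. Since $\mathbb E_{\mu_y}\exp(e_r^\Delta)=Z_\Delta/Z$, the last term of (1.1) is then infinite.

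The conclusion carries over to the finite-dimensional affine setting of [4]. Take finite partitions of $D$ with mesh width tending to zero. Let $I_j\theta$ be the piecewise constant interpolant of $\theta$ at one point of each cell of the $j$th partition. Take finite element spaces $V^j\subset V$ with $\operatorname{dist}(v,V^j)\to0$ for every $v\in V$.

**Corollary 4.9.** *Under the hypotheses of Theorem 4.7, compute the snapshots in $V^j$ at the parameters $I_j\theta_i$. Almost surely, for all large $j$, the normalization constant of $\eta_y^{\rho,\lambda}$ is infinite for every nondegenerate Gaussian prior on the cell values.*

*Proof.* Almost surely $\boldsymbol\theta\in\mathcal U$. The discrete snapshots converge in $V$ to the two linearly independent families $(u_i)$ and $(\psi_i)$, and $I_j\theta^*\to\theta^*$ uniformly. Hence the discrete model has $q(I_j\theta^*)<0$ for large $j$. The scaling argument of Lemma 3.1 applies, since a translate of a fixed ball by $t$ has Gaussian mass at least $ce^{-Ct^2}$. ∎

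In this situation the vector field supplied to SVGD is not the logarithmic gradient of any probability density.

## 5. Error estimates for the completed potential

Under the hypotheses of Theorem 4.7 with $n\ge N+s+1$, formula (3.2) completes the classification. For each $(\rho,\lambda)$, almost surely,

$$
Z_{\rho,\lambda}<\infty\quad\Longleftrightarrow\quad\lambda\ge\rho^2 .
$$

For the full correction $\rho=1$, the smallest possible choice is $\lambda=1$. It gives

$$
\eta_y^\star:=\eta_y^{1,1}=\tfrac12|y-\mathcal O(u_r+\hat\psi_r)|^2 .
$$

The correction now sits inside the misfit, as in [3]. The next theorem shows that the order of accuracy of [4, Lemma 5.4] is retained. The quadratic dependence of the KL divergence on a surrogate error is known from [16].

**Theorem 5.1.** *For any reduced spaces, $\eta_y^\star$ defines a posterior $\mu_y^\star$, and*

$$
|\eta_y-\eta_y^\star|\le\mathcal E:=\|u-u_r\|_\theta\|\psi-\psi_r\|_\theta+\tfrac12\|\mathcal O\|^2e^{\|\theta\|_\infty}\|u-u_r\|_\theta^2, \tag{5.1}
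$$

$$
D_{\rm KL}(\mu_y|\mu_y^\star)\le\frac1{2Z}\,\mathbb E_{\mu_0}\big[\mathcal E^2e^{-\min(\eta_y,\eta_y^\star)}\big]\le\frac1{2Z}\,\mathbb E_{\mu_0}[\mathcal E^2]. \tag{5.2}
$$

*Suppose that the snapshots are the first $n$ terms of a sequence of independent samples from $\mu_0$ or $\mu_y$. Then almost surely, as $n\to\infty$, both $\eta_y^\Delta$ and $\eta_y^\star$ converge to $\eta_y$ in $L^p(\mu_0)$ for all $p<\infty$, and $D_{\rm KL}(\mu_y|\mu_y^\star)\to0$.*

*Proof.* Existence follows from $\eta_y^\star\ge0$. The error $\tilde e=u-u_r-\hat\psi_r$ is $A$-orthogonal to $W_r$, and $\|\tilde e\|_\theta\le\|u-u_r\|_\theta$. Expanding the square and using (2.1) gives

$$
\eta_y^\star-\eta_y=A(\tilde e,\psi-\psi_r;\theta)+\tfrac12|\mathcal O\tilde e|^2,
$$

which proves (5.1). With $r=\eta_y-\eta_y^\star$ we have

$$
D_{\rm KL}(\mu_y|\mu_y^\star)=-\mathbb E_{\mu_y}r+\log\mathbb E_{\mu_y}e^r\le\mathbb E_{\mu_y}[e^r-1-r]\le\tfrac12\mathbb E_{\mu_y}[r^2\max(1,e^r)].
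$$

Since $e^{-\eta_y}\max(1,e^r)=e^{-\min(\eta_y,\eta_y^\star)}\le1$, we obtain (5.2), and also the bound $\mathbb E_{\mu_0}[r^2]/(2Z)$.

The sample sequence is almost surely dense in $X$. So $u_r\to u$ and $\hat\psi_r\to0$ at every $\theta\in X$. The convergence statements follow from (3.3) by dominated convergence. ∎

**Remark 5.2.** Let $\tilde\psi\in W_r$ and $\tilde u\in V_r$ solve

$$
A(w,\tilde\psi;\theta)=(y-g-\delta)\cdot\mathcal Ow,\qquad A(v,\tilde u+\tilde\psi;\theta)=(y-g-\delta)\cdot\mathcal Ov
$$

for all $w\in W_r$ and $v\in V_r$. The Lagrange multiplier rule gives

$$
\nabla_\theta\eta_y^\star=\partial_\theta A(u_r+\hat\psi_r,\tilde\psi;\theta)+\partial_\theta A(u_r,\tilde u;\theta).
$$

The value and the gradient thus take four reduced solves of size $n$, as in [4]. Replacing both spaces by $V_r+W_r$ also gives a posterior, because then $\delta=0$, but it doubles the size of the systems.

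## 6. A layered example

Nonexistence also occurs with few parameters and a product prior. Let $D=(0,1)$, $V=H_0^1(D)$ and $F(v)=\int v$. Let the coefficient be $a_j=e^{\vartheta_j}$ on the $j$th of $d\ge3$ equal cells. There is one sensor, $o(v)=v(l/d)/\sigma$, with an integer $0<l<d$ and noise level $\sigma>0$.

The states are continuous and piecewise quadratic, so they lie in a space of dimension $2d-1$. The range of $n$ below reaches almost up to that dimension.

**Theorem 6.1.** *Let $y>0$ and $2\le n\le2d-4$. For Lebesgue-almost every choice of $n$ snapshot parameters, $Z_\Delta=\infty$ for every nondegenerate Gaussian prior on $\mathbb R^d$.*

*Proof.* Put $t_j=1/a_j$, and let $x_j$ be the cell midpoints. On cell $j$ we have $u'=t_j(c-x)$, where $c=\sum x_jt_j/\sum t_j$.

Let $S$ be a proper subset of the cells. The functions $t_j$ and $ct_j$, $j\in S$, are linearly independent. Indeed, a relation has the form $L_1\sum t_j+L_2\sum x_jt_j=0$, with linear forms $L_1,L_2$ in $(t_j)_{j\in S}$. Unique factorization makes $L_2$ a multiple of $\sum t_j$, so $L_2=L_1=0$. Consequently, for almost all snapshots,

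$$
n\le2|S|\quad\Longrightarrow\quad\text{no nonzero element of }V_r\text{ has zero derivative on }S. \tag{6.1}
$$

The adjoint is almost always a nonzero multiple of the Green function $z$ at $l/d$. Let $T_-$ and $T_+$ be the sums of the $t_j$ to the left and right of the sensor. The slopes of $z$ are $t_jT_+/(T_-+T_+)$ on the left and $-t_jT_-/(T_-+T_+)$ on the right. By unique factorization again, these $d$ functions satisfy only one linear relation. Thus $n':=\dim W_r=\min(n,d-1)$ for almost all snapshots. In the stated range, $n\le2(n'-1)$.

Fix a basis of $W_r$, and identify elements of $W_r$ with their coordinate vectors. The stiffness matrix is $\mathsf A=\sum_ja_jr_jr_j^T$, where $r_j$ is $d^{-1/2}$ times the vector of slopes on cell $j$. The Cauchy–Binet formula gives

$$
\det(\mathsf A)\,\mathsf A^{-1}=\sum_{|S|=n'-1}\Big(\prod_{j\in S}a_j\Big)w_Sw_S^T,
$$

where $w_S$ is the vector of signed maximal minors of $(r_j)_{j\in S}$. At a snapshot parameter we have $z\in W_r$, so $F^T\mathsf A^{-1}o=F(z)/\sigma>0$. Hence $F(w)\,o(w)>0$ for some $w=w_S$. This $w$ spans the elements of $W_r$ that have zero slope on $S$.

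Set $a_j=tb_j$ on $S$ and $a_j=b_j/t$ elsewhere, with $b\in[1,2]^d$ and $t\to\infty$. All the following estimates are uniform in $b$. By (6.1), $u_r=O(1/t)$. The functional $F-A(u_r,\cdot)$ is therefore bounded, and its value at $w$ is $F(w)+O(t^{-2})$. Block inversion gives

$$
\mathsf A^{-1}=\frac{t\,ww^T}{\int b\,|w'|^2}+O(1/t).
$$

It follows that $g\to0$ and $\delta\ge c_1t$ with $c_1>0$. Therefore

$$
\eta_y^\Delta=\tfrac12(y-g)^2-(y-g)\delta\le-\tfrac12c_1yt
$$

for large $t$. These parameters have prior mass at least $\exp(-C\log^2t)$, so $Z_\Delta=\infty$. ∎

## 7. Conclusion

For nondegenerate diffusion problems with Matérn priors of noninteger smoothness and independent snapshots, the dual-weighted residual correction almost surely destroys the posterior once the basis has $N+2$ elements. Further independent snapshots and damping do not restore it. Truncating the prior gives a KL error proportional to the permitted contrast $e^{2R}$. Completing the square restores existence with the same number of reduced solves, and for $n\ge N+s+1$ no smaller multiple of $|\delta|^2$ does.

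Several questions remain open. (i) The proof excludes integer $\nu$ and infinitely smooth priors. (ii) Theorem 4.7 covers snapshots from later SVGD steps only if their joint law is absolutely continuous with respect to the product prior, which we have not shown. (iii) We do not decide the nine-parameter experiment of [4, Appendix B]. (iv) The constant $c$ in (3.4) is not quantified. The region responsible for the divergence may have very small prior mass, so a finite SVGD run need not visit it. Our results are therefore compatible with the accuracy observed in [4].

## Appendix A. Local estimates

### A.1. Proof of Lemma 4.4

We use Campanato's iteration [8, Chapter 5]. In $B$, the equation for $z$ can be written as

$$
-\operatorname{div}\nabla z=\operatorname{div}G,\qquad G=(e^{\theta-\theta(x_0)}-1)\nabla z+G_0,
$$

with $G_0$ smooth. For $|\kappa|=k$ we have

$$
|\partial^\kappa G(x)-\partial^\kappa G(x_0)|\le C(\theta)\big(|\nabla^k\theta(x)-\nabla^k\theta(x_0)|+|x-x_0|\big), \tag{A.1}
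$$

where $C(\theta)$ is almost surely finite. For $k=0$ this follows from the boundedness of $\nabla z$. For $k\ge1$, apply the Leibniz rule. The term with all derivatives on $\nabla z$ is $O(|x-x_0|)$. The term containing $\partial^\kappa\theta$ has a $C^1$ cofactor. All other terms are $C^1$.

Let $\phi(r)$ and $\chi(r)$ be the root mean square oscillations of $\nabla\partial^\kappa z$ and $\partial^\kappa G$ on the ball of radius $r$ about $x_0$. Comparing $\partial^\kappa z$ with the harmonic function having the same boundary values gives

$$
\phi(\tau r)\le C_m\tau\,\phi(r)+C_m\tau^{-m/2}\chi(r),\qquad0<\tau<1 .
$$

Since $\nu-k<1$, we can fix $\tau$ with $C_m\tau^{1-(\nu-k)}\le\frac12$. Let $r_0$ be the radius of $B$, and put $r_j=\tau^jr_0$ and $\phi_j=r_j^{k-\nu}\phi(r_j)$. By (A.1) and (2.2),

$$
\phi_{j+1}\le\tfrac12\phi_j+C(\theta)\,\Xi_j
$$

for nonnegative random variables $\Xi_j$ with $\sup_j\mathbb E\,\Xi_j<\infty$. Hence

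$$
\phi_j\le\phi_0+C(\theta)\sum_{i<j}2^{i+1-j}\,\Xi_i,
$$

which is bounded in probability.

Given small $h$, take the smallest of these balls that contains $x_0+hK$. Choose a polynomial $P$ of degree at most $k+1$ such that all derivatives of $z-P$ up to order $k+1$ have mean zero on this ball. Apply the Poincaré inequality $k$ times. It bounds the root mean square of $\nabla(z-P)$ by $Cr_j^k$ times the oscillation of $\nabla^{k+1}z$. Since $r_j$ is comparable to $h$, the lemma follows. ∎

### A.2. Proof of Lemma 4.5

*Step 1: no nonzero $\ell\in V'$ vanishes on all states.* Suppose that $\ell(u(\theta))=0$ for all smooth $\theta$, and let $A(z,\cdot\,;\theta)=\ell$. Differentiating in $\theta$ gives $\nabla u\cdot\nabla z=0$ almost everywhere, for every smooth $\theta$. Differentiating again at $\theta^0$ gives

$$
\nabla\dot u\cdot\nabla z+\nabla u\cdot\nabla\dot z=0 .
$$

Take a common Lebesgue point of $\nabla u^0$ and $\nabla z(\theta^0)$, with values $p\neq0$ and $p'$. By A2, almost every point is of this kind. Rescaling the last identity and using Lemma 4.3 yields $p'^T\nabla^2\beta\,p=0$ for every $\beta$. Choosing $\nabla^2\beta(0)=pp'^T+p'p^T$ gives $p'=0$. Thus $z(\theta^0)=0$ and $\ell=0$.

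*Step 2: jets can be varied without varying the outputs.* For smooth $b$, let $\dot u(b)$ and $\dot\psi(b)$ be the derivatives at $\theta^0$. Let $\mathcal B$ be the space of those $b$ for which $F$ and $\mathcal O$ vanish on both $\dot u(b)$ and $\dot\psi(b)$. We claim that $J\dot u$ and $J\dot\psi$ each map $\mathcal B$ onto $\mathbb R^N$.

Suppose that $J\dot u$ does not. Then there is a polynomial $P$ of degree $j\ge1$, without constant term, such that $P(\partial)\dot u(b)(x_0)$ is a linear combination of the functionals defining $\mathcal B$. Take $b=b_h$ from Lemma 4.3, centered at $x_0$. By (4.1), those functionals tend to zero.

On the other hand, $U_h=h^{-1}\dot u(x_0+h\,\cdot)$ satisfies

$$
\operatorname{div}\nabla U_h=\operatorname{div}\big((\operatorname{tr}\nabla^2\beta)\,(\nabla u^0)(x_0+h\,\cdot)\big),
$$

and the right side converges in $C^\infty$. By (4.1), $\nabla U_h\to\nabla^2\beta\,p$ in $L^2(K)$, where $p=\nabla u^0(x_0)\ne0$. Interior estimates upgrade this to smooth convergence near the origin. Hence

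$$
h^{j-1}P(\partial)\dot u(b_h)(x_0)\to P_j(\partial)(p\cdot\nabla\beta)(0),
$$

where $P_j$ is the leading part of $P$. The limit is nonzero for suitable $\beta$, which is a contradiction. The proof for $\dot\psi$ is the same, since its additional source term is smooth near $x_0$ and tends to zero in $C^\infty$.

A generic choice of $b_1,\dots,b_N\in\mathcal B$ therefore makes both $(J\dot u(b_i))_i$ and $(J\dot\psi(b_i))_i$ bases of $\mathbb R^N$. Fix such a choice.

*Step 3: rank conditions.* The components of $(Ju,F(u),\mathcal Ou)$ are linearly independent functions of $\theta$. Indeed, differentiating a relation along $\mathcal B$ shows that its jet part is zero. Step 1 and A1 then show that the rest is zero.

The components of $(J\psi,F(\psi))$ are also linearly independent. Here we use that $F(\psi)=(y-\mathcal Ou)\cdot\mathcal Ou$ is not identically zero. To see this, take $\theta$ with $\mathcal Ou\ne0$ and subtract a large constant.

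Linearly independent functions have a nonzero evaluation determinant at some tuple of points. Lemma 2.1(a) now gives G1 and, together with A2, also G2. It further shows that almost surely $\gamma\mapsto F(\psi_\gamma)$ is nonzero on $W_0$. If $n\ge N+s+1$, then almost surely $\alpha\mapsto(F(u_\alpha),\mathcal Ou_\alpha)$ maps $V_0$ onto $\mathbb R^{s+1}$.

*Step 4: a joint condition.* Define

$$
\Psi=\sum_{i=1}^{N+1}(-1)^i\det\big((J\psi_j)_{j\le N+1,\,j\ne i}\big)\,\psi_i,\qquad
\Phi=\det\big((Ju_i,\ F(u_i),\ \mathcal O\Psi\cdot\mathcal Ou_i)_{i\le N+2}\big).
$$

Then $J\Psi=0$, and $\Phi$ is analytic on $X^n$. Take $\theta_i=\theta^0+tb_i$ for $i\le N$, $\theta_{N+1}=\theta^0$, and $\theta_{N+2}=\theta$. Put $c=\mathcal O\psi^0$. The function $\Phi$ is alternating and multilinear in the states, and also in the adjoints. Hence, as $t\to0$,

$$
t^{-2N}\Phi\to\pm\det(J\dot u(b_i))\,\det(J\dot\psi(b_i))\,\Big[F(u^0)\,c\cdot\mathcal Ou(\theta)-(c\cdot\mathcal Ou^0)\,F(u(\theta))\Big].
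$$

We have $F(u^0)=\|u^0\|_{\theta^0}^2>0$. Also $c\neq0$, because $(y-\mathcal Ou^0)\cdot c=\|\psi^0\|_{\theta^0}^2>0$. By A1 and Step 1, the bracket is nonzero for some $\theta$. So $\Phi\ne0$ almost surely.

Consequently there is $\gamma^*\in W_0$ such that, with $\delta^*=\mathcal O\psi_{\gamma^*}$, the functionals $F(u_\alpha)$ and $\delta^*\cdot\mathcal Ou_\alpha$ are linearly independent on $V_0$. In particular $\delta^*\ne0$. By Step 3, a small perturbation and possibly a change of sign give $F(\psi_{\gamma^*})>0$.

*Step 5: proof of G3.* In case (i) of (4.3), choose $\alpha^*\in V_0$ with $F(u_{\alpha^*})>0$ and $\rho\,\delta^*\cdot\mathcal Ou_{\alpha^*}<0$. Multiplying $\alpha^*$ by a small positive number makes $q$ negative.

In case (ii), choose $\alpha^*\in V_0$ with $F(u_{\alpha^*})=1$ and $\mathcal Ou_{\alpha^*}=-\rho\delta^*$. Then $q=(\lambda-\rho^2)|\delta^*|^2<0$.

By G1, no coordinate vanishes identically on $V_0$ or on $W_0$. A final small perturbation therefore makes all entries of $\alpha^*$ and $\gamma^*$ nonzero, while preserving the strict inequalities. ∎
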